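\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\D}{\mathsf D}
\newcommand{\Dh}{\widehat{\mathsf D}}
\newcommand{\ph}{\widehat p}
\newcommand{\xh}{\widehat x}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law for Plug-and-Play Reconstruction\\ Under Prior Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
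We determine how many measurements a plug-and-play (PnP) method needs when all that is known about its denoiser is how well it removes Gaussian noise from the target images. Suppose the denoiser has squared error $d\sigma^2$ in dimension $n$, spread evenly over the measured coefficients. For random inpainting, Fourier sampling and every other isotropic sampling scheme, we construct a data step whose output is, in total variation, the true signal plus white Gaussian noise. With this step, PnP converges linearly to the signal from $\widetilde O(\sqrt{nd})$ measurements, with no regularity assumption on the denoiser. The square root is necessary for all algorithms with subexponentially many denoiser calls, even if the denoiser is a convex projection. An exponentially small mismatch is enough to force it. There are priors for which the target MMSE denoiser needs $O(d)$ Fourier samples, while the exact MMSE denoiser of a prior at divergence $e^{-\Omega(d)}$ needs $\widetilde\Omega(\sqrt{nd})$. For random sampling at rate $\nu$ we find the minimax error up to constants: mismatch raises it from $d/\nu$ to $\min\{n,d/(\nu^2\log(1/\nu))\}$.
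\end{abstract}

\section{Introduction}

A linear inverse problem asks for a signal $x\in\R^n$, drawn from a target prior $p$, given $m\ll n$ measurements $y=Ax+\text{noise}$. PnP methods \cite{venkat} represent the prior by a Gaussian denoiser $\Dh_\sigma$. Their proximal gradient form is
\begin{equation}\tag{PnP-PGD}
z_k=x_{k-1}-\lambda\nabla f(x_{k-1}),\qquad x_k=\Dh_\sigma(z_k),
\end{equation}
where $f$ is a data-fidelity term. The denoiser is rarely the right one for $p$, since it is trained on other data and with a restricted architecture.

Xu, Li and Tang \cite{xlt1,xlt2} bound the stationarity gap of PnP-PGD by the discrepancy between the deployed and target denoisers at the points $z_k$. This leaves two difficulties. A stationary point need not be near $x$. Also, $z_k-x$ is not Gaussian noise, so the discrepancy at $z_k$ is not what training controls or what a denoising test measures. We therefore ask what accuracy on the inputs $x+\sigma g$, with $x\sim p$ and $g\sim\cN(0,I)$, implies about the reconstruction of $x$.

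If the denoising error is $d\sigma^2$, the theory of Gaussian matrices suggests that about $d$ measurements should suffice \cite{metzler,berthier}. We show that for pixel and Fourier sampling the answer is $\sqrt{nd}$, up to logarithmic factors.

\section{Theory}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Measurements}&\textbf{Denoiser}&\textbf{Accuracy needed on}&\textbf{Conclusion}\\
\midrule
\cite{shoushtari,xlt1,xlt2}&any&near a proximal map&the iterates&stationarity\\
\cite{metzler,berthier}&Gaussian&Lipschitz&$x+\sigma g$&asymptotic error\\
\cite{lee}&incl.\ subsampled bases&sparse prior&tilted posteriors&recovery\\
\midrule
Theorem~\ref{thm:upper}&any isotropic law&arbitrary&$x+\sigma g$&recovery\\
\bottomrule
\end{tabular}
\caption{Guarantees for reconstruction with an inexact denoiser.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. Recovery bounds for PnP are also known under Lipschitz and restricted eigenvalue conditions \cite{liu,wolf}. Approximate message passing keeps the denoiser's input error asymptotically white and Gaussian when $A$ is Gaussian \cite{berthier}. For Fourier sampling, the methods of \cite{millard,shastri} pursue the same goal with a colored noise model that is supported empirically. Posterior sampling is statistically robust to mismatch \cite{jalal}, but can be intractable even for the correct prior \cite{gupta}. In our hard instances the correct prior makes recovery easy, and the difficulty comes from the mismatch alone. To our knowledge, the following results are new.
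\begin{itemize}
\item We give a finite-dimensional state evolution in total variation, and linear convergence to the signal, for arbitrary denoisers and arbitrary isotropic sampling (Theorem~\ref{thm:upper}).
\item We show that its sample size $\sqrt{nd}$ is optimal up to logarithms (Theorem~\ref{thm:convex}).
\item We show that an operator chosen from $e^B$ possibilities can withstand exponentially small prior mismatch only if $m(m+B)\gtrsim nd$, and we nearly attain this trade-off for $B\ge m$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:trade}).
\item We find the minimax cost of mismatch under random sampling, up to constants (Theorem~\ref{thm:minimax}).
\end{itemize}

Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors, logarithms are natural, and $c,C$ are positive absolute constants. The target MMSE denoiser is $\D_\sigma(z)=\E[x\mid x+\sigma g=z]$ for $x\sim p$. The deployed denoiser $\Dh_\sigma:\R^n\to\R^n$ is any measurable map unless we say otherwise.

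\subsection{PnP with a Gaussianizing Data Step}

\begin{assumption}\label{as:A}
We observe $y_j=\ip{u_j}{x}+\tau\xi_j$ for $j\le m$, where $\tau\ge0$ and the $\xi_j$ are i.i.d.\ $\cN(0,1)$. The unit vectors $u_j$ and known weights $w_j\in(0,\bar w]$ form i.i.d.\ pairs with $\E[w\,uu^\top]=I/n$. The signal, the pairs and the noise are independent.
\end{assumption}

We measure errors in the norm $\|v\|_*=\operatorname{ess\,sup}w|\ip uv|$. Uniform sampling from an orthonormal basis, such as the pixel or real Fourier basis, has $w=1$, and $\|v\|_*$ is then the largest absolute coefficient of $v$. Sampling coefficient $i$ with probability $\pi_i$ has $w=1/(n\pi_i)$. Sampling from any tight frame is covered in the same way.

We replace the gradient step by the following procedure. Here $\varphi$ is the standard normal density and $\clip$ truncates to $[-1,1]$.

\medskip\noindent\textbf{Procedure} $\mathsf{Sweep}(x',s,b)$.
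\begin{enumerate}
\item Set $v=sg$, and draw a Poisson process of rate $b$ on $[0,1]$.
\item At each of its points $t$, in increasing order, take an unused measurement $(u,w,y)$. Put $r=y-\ip u{x'}$ and $\gamma=nwr/(bs)$. Draw $\zeta$ from the density $\varphi(\zeta)(1+\clip(\gamma\zeta))$ and update
\[
v\leftarrow v+\big(tr+s\zeta-\ip uv\big)u .
\]
\item Return $x'+v$.
\end{enumerate}

To draw $\zeta$, take $\zeta_0\sim\cN(0,1)$, keep it with probability $(1+\clip(\gamma\zeta_0))/2$, and otherwise flip its sign. Each update costs $O(n)$ operations. Without clipping, $s\zeta u$ has mean $(n/b)wru$, so the sweep is a dithered form of a weighted gradient step.

\begin{proposition}\label{prop:sweep}
Under Assumption~\ref{as:A}, fix $x,x'$ with $\|x-x'\|_*\le\rho$, where $\rho>0$. Let $\ell\ge\sqrt2$ and $s\ge(n\ell/b)(\rho+\ell\bar w\tau)$. Given an unlimited supply of measurements, the output of $\mathsf{Sweep}(x',s,b)$ is within total variation distance $be^{-\ell^2/2}$ of $\cN(x,(s^2+\tau^2)I)$.
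\end{proposition}

The law in question includes the randomness of the measurements. The sweep thus produces an $n$-dimensional Gaussian observation of $x$ from about $b$ scalar measurements. Isotropy can be arranged by a change of variables. If noiseless rows $a$ have a nonsingular second moment $\Sigma$ and $a^\top\Sigma^{-1}a$ is bounded, apply the sweep to $\Sigma^{1/2}x$ with $u\propto\Sigma^{-1/2}a$ and $w=a^\top\Sigma^{-1}a/n$. This simulates $\cN(x,s^2\Sigma^{-1})$, and adding independent noise makes it white with variance $s^2/\lambda_{\min}(\Sigma)$.

The update has the form of a randomized Kaczmarz step \cite{sv}. Converting observations into Gaussian ones is the purpose of the rejection kernels of \cite{bbh}. Poisson randomization is used for accurate sampling from stochastic gradients in \cite{zigzag,ccdr}.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:D}
For $x\sim p$, the initial point satisfies $\PP(\|x_0-x\|_*>\rho_0)\le\alpha$, and
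\[
\PP\big(\|\Dh_\sigma(x+\sigma g)-x\|_*>R(\sigma)\big)\le\alpha\qquad\text{for each }\sigma>0,
\]
where $\rho_0$ and $R(\sigma)$ are positive.
\end{assumption}

Every denoiser has such a curve $R$. It is a quantile of the denoising error and can be estimated from validation images without knowing $\D_\sigma$. The prior may be a point mass. A bound on the Euclidean error alone would not suffice: multiples of one basis vector can be denoised with squared error $\sigma^2$, but cannot be recovered unless that coefficient is sampled.

Fix a number of iterations $K$ and $\delta\in(0,1)$, and let $m\ge3$. Put $b=m/(2K)$ and $\ell=\sqrt{2\log(m/\delta)}$. Define the deterministic schedule
\begin{equation}\label{eq:se}
s_k=\frac{n\ell}{b}(\rho_{k-1}+\ell\bar w\tau),\qquad \sigma_k^2=s_k^2+\tau^2,\qquad \rho_k=R(\sigma_k),
\end{equation}
and iterate
\begin{equation}\label{eq:alg}
z_k=\mathsf{Sweep}(x_{k-1},s_k,b),\qquad x_k=\Dh_{\sigma_k}(z_k),\qquad k=1,\dots,K.
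\end{equation}
If the $m$ measurements run out, the remaining iterates are defined arbitrarily.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:A} and~\ref{as:D}, let $\epsilon_K=K\alpha+\delta+e^{-m/6}$.
\begin{itemize}
\item[(i)] The law of $(x,z_1,\dots,z_K)$ is within total variation distance $\epsilon_K$ of the law of
\[
(x,\ x+\sigma_1g_1,\ \dots,\ x+\sigma_Kg_K).
\]
\item[(ii)] Suppose $R(\sigma)\le\sigma\sqrt{d/n}+\beta$ with $d\le n$, and $m\ge4K\ell\sqrt{nd}$. Then, with probability at least $1-\epsilon_K-\alpha$,
\[
\|x_K-x\|_*\le2^{-K}\rho_0+2\beta+(\ell\bar w+2)\tau .
\]
\end{itemize}
\end{theorem}

The denoiser may be expansive, discontinuous and unrelated to any regularizer. Mismatch enters in two ways. The part of the error that scales with $\sigma$ raises $d$ and costs only measurements. The part that persists as $\sigma\to0$ gives the floor $2\beta$.

The next result shows that no other algorithm can remove the square root. It uses a convex projection, so assuming a proximal or firmly nonexpansive denoiser does not help either. We work in the coordinates of the sampled basis, with $\|\cdot\|_*=\|\cdot\|_\infty$.

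\begin{theorem}\label{thm:convex}
Let $1\le m\le n/8$ and $\alpha=e^{-2m^2/n}$. Consider any randomized algorithm that reads at most $m$ coordinates of $x$, adaptively and without noise, and makes at most $Q$ exact denoiser calls. There are $x\in\{\pm1\}^n$ and a convex polytope whose projection, used as $\Dh_\sigma$ for every $\sigma$, satisfies Assumption~\ref{as:D} with $p=\delta_x$, $x_0=0$, $\rho_0=1$ and
\[
R(\sigma)=\sigma\sqrt{d/n},\qquad d=C\,\frac{m^2}{n}\log\frac nm ,
\]
while the algorithm's output satisfies $\E\|\xh-x\|^2\ge n-m-4nQ\alpha$.
\end{theorem}

\subsection{The Cost of a Mismatched MMSE Denoiser}

We now take $\Dh_\sigma$ to be the exact MMSE denoiser of a wrong prior $\ph$, which is the model of \cite{shoushtari,xlt1}. For discrete $p$ the natural complexity is the cross-entropy
\[
H(p)+\KL(p\|\ph)=\E_{x\sim p}\log\big(1/\ph(\{x\})\big).
\]

\begin{definition}
An algorithm is \emph{$h$-bounded} if it accesses the prior only through at most $e^h$ denoiser calls, each answered with independent round-off $\cN(0,e^{-2h}I)$. It may be randomized, choose its inputs and noise levels adaptively, and compute without limit.
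\end{definition}

\begin{definition}
A \emph{design} is a finite set $\cP$ of orthogonal projectors of rank $m$, and $B=\log|\cP|$. An algorithm \emph{measures within} $\cP$ if it takes noiseless linear measurements, possibly at random and adaptively, and in each run all its measurement vectors lie in the range of one member of $\cP$.
\end{definition}

A fixed operator, as in super-resolution, has $B=0$. Any rule for choosing $m$ pixels or frequencies has $B\le m\log(en/m)$.

\begin{theorem}\label{thm:lower}
Let $d\ge C\log n$, $Cd\le m\le cn$ and $h=d/400$. Let $\cP$ be a design with
\[
\text{(a)}\quad m(m+B)\le c\,nd\qquad\text{or}\qquad\text{(b)}\quad B=0 .
\]
For every $h$-bounded algorithm that measures within $\cP$, there are priors $p,\ph$ with $H(p)+\KL(p\|\ph)\le d$ such that the following hold for $x\sim p$.
\begin{itemize}
\item[(i)] The mismatch is exponentially small: $\KL(p\|\ph)\le e^{-h}$, and for every $\sigma>0$,
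\[
\E\|\Dh_\sigma(x+\sigma g)-\D_\sigma(x+\sigma g)\|^2\le e^{-h}.
\]
\item[(ii)] One PnP-PGD step with the target denoiser succeeds. For $P$ uniform on $\cP$ and $\sigma^2=2n/m$, we have $\|\D_\sigma(\frac nmPx)-x\|\le e^{-h}$ with probability at least $1-12e^{-h}$.
\item[(iii)] The algorithm fails with the mismatched denoiser. With probability at least $1-12e^{-h}$, we have $\|x\|^2\le1.1n$ and $\|\xh-x\|^2\ge n/2$.
\end{itemize}
If $\cP$ consists of coordinate projectors and the algorithm only reads coordinates, then $p$ can be taken on $\{\pm1\}^n$.
\end{theorem}

It is argued in \cite{xlt2}, with experimental support, that lowering the denoising loss need not repair a mismatched PnP method. Theorem~\ref{thm:lower} proves a worst-case form of this for all bounded algorithms. For random sampling we can determine the cost of mismatch exactly in order.

\begin{theorem}\label{thm:minimax}
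Suppose each coordinate is observed without noise, independently with probability $\nu\le c$, and $C\log n\le d\le c\nu n$. Let $\mathcal C$ be the set of pairs $(p,\ph)$ with $p$ discrete on $[-1,1]^n$ and $H(p)+\KL(p\|\ph)\le d$. With infima over $(d/400)$-bounded algorithms, and up to absolute constants,
\[
\inf\sup_{(p,p)\in\mathcal C}\E\|\xh-x\|^2\asymp\frac d\nu,
\qquad
\inf\sup_{(p,\ph)\in\mathcal C}\E\|\xh-x\|^2\asymp\min\Big\{n,\frac{d}{\nu^2\log(1/\nu)}\Big\}.
\]
Apart from the trivial rate $n$, both rates are attained by one PnP-PGD step from zero with step size $1/\nu$, using $\sigma^2=4/\nu$ and $\sigma^2=1/(\nu^2\log(1/\nu))$ respectively.
\end{theorem}

The proof gives the rate $d/\nu$ whenever $\ph$ is also supported on the cube. The loss is caused by a small mass of $\ph$ outside the range of the target signals. This mass is harmless to an estimator that knows $\ph$, but a bounded algorithm cannot remove it through the denoiser.

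Condition (a) suggests that more randomness in the operator can replace measurements. This is the case. Let $n=mJS$. Split the coordinates into $m$ groups, each made of $J$ cells of size $S$. The row $a_j$ has one nonzero entry in each cell of group $j$, at a uniform position and with a uniform sign, all independently. This design has $B\le B_0:=mJ\log(2S)$.

\begin{proposition}\label{prop:trade}
Let $n\ge2$ and $T=2\sqrt{J\log n}$. Put $z=ST\sum_ja_j\clip(\ip{a_j}x/T)$ and $\sigma^2=8S^2T^2$. For every prior $\ph$, every $d\ge1$ and every $x\in[-1,1]^n$ with $\ph(\{x\})\ge e^{-d}$,
\[
\frac1n\,\E\|\Dh_\sigma(z)-x\|^2\le C\log^2n\cdot\frac{nd}{mB_0}.
\]
\end{proposition}

The hard signals in Theorem~\ref{thm:lower} are Gaussian vectors, whose entries are typically $O(\sqrt{\log n})$. After rescaling, the two bounds meet at $mB\approx nd$ up to logarithms, for $m\lesssim B\lesssim n$.

\subsection{Equivariant PnP and the Final Error}

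Theorem~\ref{thm:upper}(i) turns statements about denoising into statements about reconstruction. We illustrate this with equivariant averaging \cite{terris}, which was shown in \cite{xlt1} to lower the mismatch by a variance term. For a finite group $\mathcal G$ of orthogonal maps, let $\widetilde\D_\sigma(z)=|\mathcal G|^{-1}\sum_{U\in\mathcal G}U^\top\Dh_\sigma(Uz)$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper}, let $p$ be $\mathcal G$-invariant, and let $x$ and all outputs of $\Dh_\sigma$ have norm at most $M$. Put $\sigma=\sigma_K$ and $z=x+\sigma g$, and define
\[
\mathcal R=\E\|\D_\sigma(z)-x\|^2+\E\|\Dh_\sigma(z)-\D_\sigma(z)\|^2,\qquad
\mathcal V=\E\|U^\top\Dh_\sigma(Uz)-\widetilde\D_\sigma(z)\|^2,
\]
with $U$ uniform on $\mathcal G$. Then $\E\|x_K-x\|^2=\mathcal R$ and $\E\|\widetilde\D_\sigma(z_K)-x\|^2=\mathcal R-\mathcal V$, each up to an error of $4M^2\epsilon_K$.
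\end{corollary}

\paragraph{Scope.} Theorem~\ref{thm:upper} concerns the modified data step and independently drawn scalar measurements. It does not cover sampling by whole lines in Fourier space. The lower bounds are worst-case statements about access through a denoiser, and particular denoisers can do better.

\section{Proofs}

\subsection{Warm-up}

The upper bounds for MMSE denoisers use a standard exponential-weights argument; see \cite{dt,zhang}.

\begin{lemma}\label{lem:ew}
Let $\Dh_\sigma$ be the MMSE denoiser of $\ph$, and let $z$ be a bounded random vector with mean $\bar x$. Suppose that, for $\ph$-almost every $v$,
\begin{equation}\label{eq:mgf}
\E\exp\big(\ip{z-\bar x}{v-\bar x}/\sigma^2\big)\le\exp\big(\|v-\bar x\|^2/(4\sigma^2)\big).
\end{equation}
Then every atom $x$ of $\ph$ satisfies
\[
\E\|\Dh_\sigma(z)-\bar x\|^2\le4\sigma^2\log\big(1/\ph(\{x\})\big)+2\|x-\bar x\|^2 .
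\]
\end{lemma}

\begin{proof}
Put $Z_a=\int\exp\big(\sigma^{-2}[\ip{z-\bar x}{v-\bar x}-a\|v-\bar x\|^2]\big)\,d\ph(v)$. The posterior given $z$ has normalizer $Z_{1/2}$. Jensen's inequality under the posterior gives
\[
\|\Dh_\sigma(z)-\bar x\|^2/(4\sigma^2)\le\log Z_{1/4}-\log Z_{1/2}.
\]
By \eqref{eq:mgf}, $\E\log Z_{1/4}\le\log\E Z_{1/4}\le0$. Keeping only the atom $x$ gives $\E\log Z_{1/2}\ge\log\ph(\{x\})-\|x-\bar x\|^2/(2\sigma^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweep}}

Let $e=x-x'$, and let $\mu_t$ be the density of $\cN(te,(s^2+t^2\tau^2)I)$. Then
\[
\partial_t\mu_t=-\ip e{\nabla\mu_t}+t\tau^2\Delta\mu_t .
\]
Let $\pi_t$ be the law of $v$ at time $t$, so that $\pi_0=\mu_0$. We must compare $\pi_1$ with $\mu_1$. Let $\mathcal K_t$ be the Markov kernel of an update at time $t$, averaged over the fresh measurement and $\zeta$. Let $\mathcal K'_t$ be the signed kernel obtained by omitting the clipping.

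\emph{Step 1: the unclipped kernel is exact.} Fix $(u,w)$. The density $\mu_t$ is the product of a density on $u^\perp$ and the density $f_t$ of $\cN(t\ip ue,s^2+t^2\tau^2)$ along $u$. Since $r\sim\cN(\ip ue,\tau^2)$, writing $\varphi_s$ for the $\cN(0,s^2)$ density,
\[
f_t(a)=\E_r\,\varphi_s(a-tr),\qquad
\partial_tf_t(a)=\E_r\Big[\varphi_s(a-tr)\frac{r(a-tr)}{s^2}\Big].
\]
An update keeps the component in $u^\perp$ and replaces the component along $u$ by $tr+s\zeta$. Without clipping, the new component has signed density
\[
\E_r\Big[\varphi_s(a-tr)\Big(1+\frac{nw}b\,\frac{r(a-tr)}{s^2}\Big)\Big]=f_t(a)+\frac{nw}b\,\partial_tf_t(a).
\]
We also have $\partial_tf_t=-\ip uef_t'+t\tau^2f_t''$. Averaging over $(u,w)$ and using $\E[wuu^\top]=I/n$ gives
\begin{equation}\label{eq:key}
\mu_t\mathcal K'_t=\mu_t+\frac nb\,\E\Big[w\big(-\ip eu\ip u{\nabla\mu_t}+t\tau^2u^\top\nabla^2\mu_t\,u\big)\Big]=\mu_t+\frac1b\,\partial_t\mu_t .
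\end{equation}

\emph{Step 2: clipping changes little.} Let $\zeta_0\sim\cN(0,1)$ be independent of the measurement, whose noise is $\tau\xi$. Since $w|r|\le\rho+\bar w\tau|\xi|$, the condition on $s$ gives
\[
|\gamma\zeta_0|\le\max(1,|\zeta_0|/\ell)\,\max(1,|\xi|/\ell).
\]
The two factors are independent. Each has mean $1+\eta$, where
\[
\eta\le\frac1\ell\int_\ell^\infty e^{-a^2/2}\,da\le\frac{e^{-\ell^2/2}}{\ell^2}\le\frac12e^{-\ell^2/2}.
\]
Writing $\|\cdot\|_1$ for the total mass norm, we obtain
\[
\|\mu_t\mathcal K_t-\mu_t\mathcal K_t'\|_1\le\E(|\gamma\zeta_0|-1)_+\le(1+\eta)^2-1\le3\eta .
\]

\emph{Step 3: comparison.} Conditioning on the last update before time $t$, and integrating \eqref{eq:key}, give respectively
\[
e^{bt}\pi_t=\mu_0+\int_0^tbe^{bt'}\pi_{t'}\mathcal K_{t'}\,dt',\qquad
e^{bt}\mu_t=\mu_0+\int_0^tbe^{bt'}\mu_{t'}\mathcal K'_{t'}\,dt'.
\]
Markov kernels do not increase $\|\cdot\|_1$. Hence $F(t)=e^{bt}\|\pi_t-\mu_t\|_1$ satisfies
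\[
F(t)\le\int_0^tb\big(F(t')+3\eta e^{bt'}\big)\,dt'.
\]
The function $3\eta bte^{bt}$ satisfies this with equality, so Gr\"onwall's lemma gives $\|\pi_1-\mu_1\|_1\le3\eta b$. The total variation distance is half of this norm, and so is at most $be^{-\ell^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

(i) The number of measurements requested is Poisson with mean $m/2$. It exceeds $m$ with probability at most $(e/4)^{m/2}\le e^{-m/6}$. At this cost we may assume an unlimited supply. Each sweep then uses measurements independent of $x$ and of the earlier sweeps.

We construct variables $z_k^*$ alongside $z_k$ such that, given $x$ and the past of both sequences, $z_k^*\sim\cN(x,\sigma_k^2I)$. Thus $(x,z_1^*,\dots,z_K^*)$ has the ideal law. Whenever $\|x_{k-1}-x\|_*\le\rho_{k-1}$, Proposition~\ref{prop:sweep} lets us couple them so that $z_k\ne z_k^*$ with conditional probability at most $b\delta/m$.

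Suppose the sequences first differ at step $k$. Either this coupling failed, or $\|x_{k-1}-x\|_*>\rho_{k-1}$ with $x_{k-1}$ equal to $x_0$ or to $\Dh_{\sigma_{k-1}}(z^*_{k-1})$. By Assumption~\ref{as:D}, the second event has probability at most $\alpha$. Summing over $k$ gives at most $K\alpha+\delta/2$.

(ii) The bound on $m$ says that $\sqrt{d/n}\cdot n\ell/b\le1/2$. Since $\sigma_k\le s_k+\tau$, the schedule \eqref{eq:se} satisfies
\[
\rho_k\le\tfrac12(\rho_{k-1}+\ell\bar w\tau)+\tau+\beta .
\]
Therefore $\rho_K\le2^{-K}\rho_0+2\beta+(\ell\bar w+2)\tau$. By (i) and Assumption~\ref{as:D}, $\|x_K-x\|_*>\rho_K$ has probability at most $\epsilon_K+\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

We hide $x$ as an extra vertex of a fixed polytope, in the manner of oracle lower bounds for convex bodies \cite{brieden}. Let $\|\theta\|_{(m)}$ be the sum of the $m$ largest $|\theta_i|$. The polytope
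\[
\mathcal S=3\{v:\|v\|_\infty\le1,\ \|v\|_1\le m\}+\tfrac mn[-1,1]^n
\]
has support function $\psi(\theta)=3\|\theta\|_{(m)}+\frac mn\|\theta\|_1$. The denoiser is the projection onto $\operatorname{conv}(\mathcal S\cup\{x\})$.

\emph{The denoiser is accurate for every $x\in\{\pm1\}^n$.} Its error at $x+\sigma g$ has the form $e=\lambda(v-x)$ with $\lambda\in[0,1]$ and $v\in\mathcal S$. We have $\|v-x\|_\infty\le5$. Also $\ip vx\le\psi(x)=4m\le n/2$, so $\|v-x\|\ge\sqrt n/2$. The projection inequality $\|e\|^2\le\sigma\ip ge$ now gives
\[
\|e\|_\infty\le5\lambda\le20\sigma F(g)_+/n,\qquad F(g)=\max_{v\in\mathcal S}\ip g{v-x}.
\]
The variable $\|g\|_{(m)}$ is a maximum of at most $(2en/m)^m$ centered Gaussians of variance $m$. Hence $\E F\le3m\sqrt{2\log(2en/m)}+m$. Since $F$ is $5\sqrt n$-Lipschitz, Gaussian concentration gives $\PP(F>\E F+10m)\le\alpha$. This proves the stated curve $R$.

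\emph{The algorithm does not find $x$.} Draw $x$ uniformly from $\{\pm1\}^n$, and run the algorithm with the projection $\Pi_{\mathcal S}$ onto $\mathcal S$ as its denoiser. In this run, the unread signs are independent and uniform given the history. For a query $z$, let $\theta=z-\Pi_{\mathcal S}z$, so that $\ip\theta{\Pi_{\mathcal S}z}=\psi(\theta)$. By the variational characterization of projections, the two denoisers agree at $z$ if $\ip\theta x\le\psi(\theta)$.

The coordinates already read and the $m$ largest coordinates of $\theta$ in absolute value together contribute at most $2\|\theta\|_{(m)}$ to $\ip\theta x$. The rest is a sum of independent signs with variance $V\le\|\theta\|_{(m)}\|\theta\|_1/m$. For the denoisers to disagree, this sum must exceed
\[
\|\theta\|_{(m)}+\tfrac mn\|\theta\|_1\ge2m\sqrt{V/n}.
\]
By Hoeffding's inequality this has probability at most $\alpha$. The two runs therefore differ with probability at most $Q\alpha$.

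Projecting the output onto $[-1,1]^n$ does not increase its error and bounds the squared error by $4n$. In the run with $\Pi_{\mathcal S}$, each unread coordinate contributes at least $1$ in expectation. The true run thus has risk at least $n-m-4nQ\alpha$ on average over $x$, and hence for some $x$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We add to a random codebook a small mass of decoys that outweigh the true codeword at every query the algorithm can find. Hidden codewords also underlie the query lower bounds for unconditional diffusion sampling in \cite{xunprice}.

With $C$ large and $c$ small, we may assume that $h\ge\max(10,\log n)$ and that $m/h$ and $n/m$ exceed any required constant. For a query $(z,\sigma)$, put $\theta=z/\sigma^2$ and $t=1/\sigma^2$, and define
\[
L_v=\exp\big(\ip\theta v-t\|v\|^2/2\big),\qquad L_q=\int L_v\,dq(v).
\]
The MMSE denoiser of a prior $q$ returns $\int vL_v\,dq(v)/L_q$.

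\emph{Step 1: the priors.} Let $N=\lceil e^{320h}\rceil$ and $\varepsilon=e^{-4h}$. Draw $c_1,\dots,c_N$ independently from $\cN(0,I)$, or from $\{\pm1\}^n$ for the last assertion of the theorem. Set
\[
p=\frac1N\sum_j\delta_{c_j},\qquad\ph=(1-\varepsilon)p+\frac\varepsilon2(q_1+q_2).
\]
Here $q_1$ is the law of $g/4$ conditioned on $\|g\|\le2\sqrt n$. The $q_1$-probability of $\ip\theta v\ge4\sqrt h\|\theta\|$ is at least $\varphi(16\sqrt h+1)-e^{-n/2}\ge e^{-150h}$. Therefore
\begin{equation}\label{eq:q1}
\log L_{q_1}\ge4\sqrt h\,\|\theta\|-tn/8-150h .
\end{equation}

In case (a), put $\lambda=n/(432m)\ge3$. For each $P\in\cP$, take a $\frac12$-net of the unit sphere of its range, with at most $5^m$ points. Let $q_2$ be uniform on the union of these nets, scaled by $6\lambda\sqrt m$. Some point of the net for $P$ has inner product at least $\|P\theta\|/2$ with $\theta$. Condition (a) gives $B+m\log5\le\lambda h/3$. Since $18\lambda^2m=\lambda n/24$, every $P\in\cP$ satisfies
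\begin{equation}\label{eq:q2}
\log L_{q_2}\ge\lambda\Big(3\sqrt m\,\|P\theta\|-\frac{h+tn/8}3\Big).
\end{equation}

In case (b), where $\cP=\{P\}$, let $q_2=N^{-1}\sum_jq^{(j)}$. Here $q^{(j)}$ is the law of $2Pc_j+(I-P)v$ with $v\sim q_1$.

Let $\mathcal E$ be the event $\max_j\|c_j\|\le2\sqrt n$. It fails with probability at most $Ne^{-n/2}\le e^{-h}$. On $\mathcal E$, all these priors are supported in the ball of radius $n$.

\emph{Step 2: part (i) holds on $\mathcal E$.} Since $\ph\ge(1-\varepsilon)p$, we have $\KL(p\|\ph)\le2\varepsilon$. Also $H(p)\le321h$, so the cross-entropy is at most $d$. Let $W_0$ be the posterior weight of $q_1+q_2$ under $\ph$. At the input $x+\sigma g$ with $x\sim p$, its mean is at most $\varepsilon/(1-\varepsilon)$. The two denoisers differ by at most $2nW_0$. Their mean squared difference is thus at most $8n^2\varepsilon\le e^{-h}$.

In Steps 3--6 we average over the codebook, and by exchangeability take $x=c_1$.

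\emph{Step 3: a reference run.} Delete the term $(1-\varepsilon)\delta_{c_1}/N$ from $\ph$ and renormalize. Run the algorithm with the MMSE denoiser $\Dh^-$ of this prior. In case (b), reveal $Px$ to the algorithm at the start. Condition on $c_2,\dots,c_N$. The answers of $\Dh^-$ then carry no information about $x$ beyond the measurements.

Let $\Pi$ project onto the span of the measurements taken so far. For Gaussian $x$, the successively orthonormalized measurements are i.i.d.\ standard normal. Given the history, $(I-\Pi)x$ is standard Gaussian on $\ker\Pi$. For sign vectors, the unread coordinates are independent uniform signs. Call a query \emph{good} if
\begin{equation}\label{eq:good}
0.9n\le\|x\|^2\le1.1n,\qquad\|\Pi x\|\le3\sqrt m,\qquad\ip\theta{(I-\Pi)x}\le Y:=2\sqrt h\,\|(I-\Pi)\theta\| .
\end{equation}
Count the output as one more query, with $\theta=\xh$. By chi-square tail bounds, each of the first two conditions holds throughout the run except with probability $e^{-h}$. The third fails with probability at most $e^{-2h}$ per query. So all queries are good except with probability $4e^{-h}$. In that case $\ip\xh x\le(3\sqrt m+2\sqrt h)\|\xh\|$, and therefore
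\begin{equation}\label{eq:fail}
\|\xh-x\|^2\ge\|x\|^2-(3\sqrt m+2\sqrt h)^2\ge n/2 .
\end{equation}

\emph{Step 4: good queries hide $x$.} Let $W$ be the posterior weight, under $\ph$, of the deleted term. We claim that $W\le e^{-4h}$ at every good query. By \eqref{eq:good},
\begin{equation}\label{eq:Lx}
\log L_x\le\ip\theta{\Pi x}+Y-tn/4 .
\end{equation}

In case (a), choose $P\in\cP$ whose range contains that of $\Pi$. Then $X:=3\sqrt m\|P\theta\|\ge\ip\theta{\Pi x}$. If $X\le Y+h+tn/8$, then \eqref{eq:q1} gives
\[
\log L_x\le2Y+h-tn/8\le\log L_{q_1}+151h .
\]
Otherwise \eqref{eq:q2} gives $\log L_{q_2}\ge2\lambda X/3\ge2X\ge\log L_x$. Either way, $W\le2e^{151h}/(\varepsilon N)\le e^{-4h}$.

In case (b), $\Pi=P$. If $\ip\theta{Px}\le160h$, then \eqref{eq:q1} and \eqref{eq:Lx} give $L_x\le e^{310h}L_{q_1}$, so $W\le2e^{-6h}$. Otherwise, apply \eqref{eq:q1} to $(I-P)\theta$, and use $\|(I-P)v\|\le\|v\|$ and $2\|Px\|^2\le18m\le n/8$. This yields
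\[
\log L_{q^{(1)}}\ge2\ip\theta{Px}+2Y-tn/4-150h\ge\log L_x+10h .
\]
The component $q^{(1)}$ has prior mass $\varepsilon/(2N)$, so again $W\le2e^{-6h}$. This proves the claim.

\emph{Step 5: the true run.} We have $\Dh_\sigma(z)=Wx+(1-W)\Dh^-_\sigma(z)$. On $\mathcal E$, the two denoisers therefore differ by at most $2ne^{-4h}$ at a good query. After round-off, the two answers are within total variation distance $2ne^{-3h}\le2e^{-2h}$. Couple the true and reference runs one answer at a time. The probability that $\mathcal E$ holds and they first differ at a good query is at most $2e^{-h}$. Together with \eqref{eq:fail}, this shows that the event in (iii) fails with probability at most $7e^{-h}$.

\emph{Step 6: the target denoiser.} The query in (ii) has $\theta=Px/2$ and $t=m/(2n)$. Except with probability $2e^{-h}$, we have $\|Px\|^2\ge0.9m$ and $\|x\|^2\le1.1n$. For $j\ge2$ we have $\E[L_{c_j}\mid x,P]\le e^{\|\theta\|^2/2}$. On the event just described, it follows that
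\[
\E\Big[\sum_{j\ge2}\frac{L_{c_j}}{L_x}\,\Big|\,x,P\Big]\le N\exp\Big(-\frac38\|Px\|^2+\frac{m\|x\|^2}{4n}\Big)\le Ne^{-m/16}\le e^{-4h}.
\]
By Markov's inequality, the sum is at most $e^{-3h}$ except with probability $e^{-h}$. On $\mathcal E$ the error is then at most $2ne^{-3h}\le e^{-h}$. The event in (ii) thus fails with probability at most $4e^{-h}$.

Finally, add the indicator of $\mathcal E^c$ to the two failure probabilities conditional on the codebook, with $x$ a uniformly chosen codeword. This sum has mean at most $12e^{-h}<1$. Any codebook at which it is at most its mean lies in $\mathcal E$ and satisfies (i)--(iii). \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bounds.} Let $\chi_i$ indicate that coordinate $i$ is observed. One gradient step from zero gives $z_i=\chi_ix_i/\nu$, which has mean $x_i$. We check \eqref{eq:mgf} with $\bar x=x$. Its left side is $\prod_i\E e^{\lambda_i(\chi_i-\nu)}$, where $\lambda_i=x_i(v_i-x_i)/(\nu\sigma^2)$.

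If $\ph$ is supported on the cube and $\sigma^2=4/\nu$, then $|\lambda_i|\le1/2$, and
\[
\log\E e^{\lambda_i(\chi_i-\nu)}\le\nu(e^{\lambda_i}-1-\lambda_i)\le\nu\lambda_i^2\le\frac{(v_i-x_i)^2}{4\sigma^2}.
\]
For arbitrary $\ph$ we use the Kearns--Saul inequality \cite{ks,bk}: for $\nu<1/2$ and all real $\lambda$,
\[
\log\E e^{\lambda(\chi_i-\nu)}\le\frac{(1-2\nu)\lambda^2}{4\log((1-\nu)/\nu)}.
\]
The right side is at most $\lambda^2/(4\log(1/\nu))$, because $-\log(1-\nu)\le2\nu\log(1/\nu)$. So \eqref{eq:mgf} holds with $\sigma^2=1/(\nu^2\log(1/\nu))$.

In both cases, Lemma~\ref{lem:ew} averaged over $x\sim p$ bounds the risk by $4\sigma^2d$. Round-off adds at most $1$. The estimate $0$ has risk at most $n$.

\emph{Lower bound without mismatch.} Take $\lfloor d\rfloor$ disjoint blocks of $\lfloor1/\nu\rfloor$ coordinates. Let $x$ equal an independent uniform sign on each block, and zero elsewhere. The entropy is at most $d$. Each block is entirely unobserved with probability at least $1/4$, so every estimator has risk at least $\lfloor d\rfloor\lfloor1/\nu\rfloor/4$.

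\emph{Lower bound with mismatch.} Let $c_0,C_0$ be the constants of Theorem~\ref{thm:lower}, and set
\[
k=\min\Big\{n,\Big\lfloor\frac{c_0d}{18\nu^2\log(1/\nu)}\Big\rfloor\Big\},\qquad m=\lceil2\nu k\rceil .
\]
If the constant $c$ in the present theorem is small enough, then $C_0d\le m\le3\nu k\le c_0k$. Let $\cP$ consist of all coordinate projectors of rank $m$ in $\R^k$. Then
\[
m(m+B)\le m^2\big(1+\log(e/(2\nu))\big)\le18\nu^2k^2\log(1/\nu)\le c_0kd .
\]
For a prior on $\R^k\times\{0\}$, the MMSE denoiser depends only on the first $k$ coordinates of its input. By Markov's inequality, with probability at least $1/2$ at most $m$ of these are observed. This event is independent of $x$. Conditioned on it, any bounded algorithm becomes a bounded algorithm in $\R^k$ that reads coordinates and measures within $\cP$. Theorem~\ref{thm:lower}, with sign vectors, gives a pair in $\mathcal C$ for which the conditional squared error is at least $k/2$ with probability at least $1/2$. The risk is therefore at least $k/8$. \qed

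\subsection{Proof of Proposition~\ref{prop:trade}}

Let $\bar x=\E z$. Without clipping the mean would be $x$, since $S\sum_j\E[a_ja_j^\top]=I$. We have $|\ip{a_j}x|\le J$, and Hoeffding's inequality gives $\PP(|\ip{a_j}x|>T)\le2n^{-2}$. Each coordinate of $\bar x-x$ is therefore at most $2SJ/n^2\le2/n$ in absolute value, and $\|\bar x-x\|^2\le4/n$.

Fix $v\in\R^n$, and let $v^{(j)}$ be its restriction to group $j$. Then $\ip zv/\sigma^2=\sum_jX_j$, where the $X_j$ are independent and $|X_j|\le ST|\ip{a_j}v|/\sigma^2$. Symmetrization and the convexity of $\cosh$ give
\[
\E e^{X_j-\E X_j}\le\E\cosh(2X_j)\le\E\cosh\big(2ST\ip{a_j}v/\sigma^2\big)\le\exp\big(2S^2T^2\|v^{(j)}\|^2/\sigma^4\big).
\]
With $\sigma^2=8S^2T^2$, the product over $j$ gives \eqref{eq:mgf}. Lemma~\ref{lem:ew} then yields
\[
\E\|\Dh_\sigma(z)-x\|^2\le8\sigma^2d+6\|\bar x-x\|^2\le8\sigma^2d+24/n .
\]
It remains to note that $\sigma^2=32n^2\log n\,\log(2S)/(mB_0)$. \qed

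\subsection{Proof of Corollary~\ref{cor}}

Both losses lie in $[0,4M^2]$. By Theorem~\ref{thm:upper}(i), replacing $z_K$ by $z=x+\sigma g$ changes their means by at most $4M^2\epsilon_K$. Orthogonality of conditional expectation gives $\E\|\Dh_\sigma(z)-x\|^2=\mathcal R$. Since $(Ux,Uz)$ has the law of $(x,z)$, each estimator $U^\top\Dh_\sigma(Uz)$ also has risk $\mathcal R$. The variance decomposition over $U$ gives $\mathcal R=\E\|\widetilde\D_\sigma(z)-x\|^2+\mathcal V$. \qed

\end{document}
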